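\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dist}{\operatorname{dist}}

\title{Quadratic Team Problems Need Not Nearly Admit a Change of Measure: Exact Criteria for Unbounded Tracking Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding noise to the measurements of a sequential team makes Witsenhausen's static reduction available. Hogeboom-Burr and Y\"uksel showed that small noise hardly changes the optimal cost if the cost is bounded and continuous, the action spaces are convex and the channels are weakly continuous. We ask how far boundedness can be relaxed. We first give a static team with three agents, bounded measurements and cost $(u^1+u^2+u^3-\xi)^2$, whose optimal cost is $0$ without noise and exactly $1$ under Gaussian noise of every positive variance. We then consider all costs $\ell(|Bu-\xi|)$, where $B$ is a matrix, the actions are unconstrained, the channels are weakly continuous, and the loss $\ell$ is continuous, nondecreasing, unbounded and doubling. Given $B$ and the precedence order among the agents, we find a necessary and sufficient condition for vanishing noise to recover the optimal cost under every information structure. We also find the weaker condition under which some garbling of the measurements always gives a static reduction with arbitrarily small error. Both conditions are read off from a decomposition of $\ker B$. The second already fails for two agents acting in sequence with cost $(u^2-u^1-\xi)^2$. The counterexamples exist however slowly $\ell$ grows, so no growth restriction can replace boundedness.
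\end{abstract}

\section{Introduction}

Many existence and approximation results in decentralized stochastic control start by changing the measure so that the measurements become independent of each other and of the state; see \cite{SY} for a survey. In discrete time this is Witsenhausen's static reduction \cite{wit88}. It requires the conditional laws of the measurements to be dominated by fixed reference measures, which usually rules out noiseless sensors. Hogeboom-Burr and Y\"uksel \cite{HY} proposed to obtain domination by adding a little Gaussian noise to each measurement. They proved that the optimal cost converges to its noiseless value when the cost is bounded and continuous, the action spaces are convex and the channels are weakly continuous \cite[Theorem 3.4]{HY}. (Remark \ref{rem:cont} discusses the last hypothesis.)

Boundedness excludes the quadratic costs that have been central to team theory since Radner \cite{Radner}. One might expect to remove it by truncating the actions. In this paper we determine when that expectation is correct for the tracking costs
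\begin{equation}\label{eq:cost}
c(\omega,u)=\ell\big(|B_1u^1+\dots+B_Nu^N-\xi(\omega)|\big).
\end{equation}
Here $u^i$ is the unconstrained action of decision maker (DM) $i$, $\xi$ is a random target, and $\ell$ is an unbounded loss. Up to a term free of $u$, the choice $\ell(t)=t^2$ gives every nonnegative cost that is quadratic in $u$ with a nonrandom Hessian.

The answer depends on the kernel of $B=(B_1,\dots,B_N)$, that is, on the ways in which large actions can cancel. This kernel splits into one-dimensional parts and a remainder, which we call the \emph{core}. Each one-dimensional part describes a \emph{coalition} of DMs who have to agree on a number. For doubling losses and weakly continuous channels, Theorem \ref{thm:main} states the following.
\begin{itemize}
\item Vanishing noise recovers the optimal cost under every information structure with a given precedence order if and only if the core is zero and the coalitions cannot influence one another in a cycle.
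\item If arbitrary garblings of the measurements are allowed, a static reduction with small error always exists if and only if there is no such cycle and no DM involved in the core has a predecessor.
\end{itemize}
When a condition fails, the optimal cost can jump from $0$ to at least $1$, however small the perturbation. This happens with bounded targets and bounded measurements, and for losses that grow arbitrarily slowly. For instance, take the cost $\ell(|u^1+u^2+u^3-\xi|)$ with $\ell$ continuous and nondecreasing and $\ell(0)=0$. The convergence in \cite{HY} holds for all static teams with this cost if and only if $\ell$ is bounded.

The failure is a gap of Lavrentiev type \cite{Lav}: all near-optimal policies use unbounded actions that nearly cancel, and the DMs cannot coordinate a truncation. It is caused by decentralization. For doubling losses it never occurs under perfect recall (Proposition \ref{prop:classical}).

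Two lines of earlier work are closest to ours. The first concerns approximation of teams with unbounded costs. Saldi, Y\"uksel and Linder \cite[Assumption 2(e), Lemma 2]{SYL} prove near optimality of bounded policies under the hypothesis that, from any policy of finite cost, each DM can switch to a constant action and keep the cost finite. They also treat Witsenhausen's counterexample and the Gaussian relay channel; see further \cite{SY}. This hypothesis is sufficient but not necessary. It fails for the static cost $(u^2-u^1-\xi)^2$ when the DMs share a continuously distributed observation, a case in which our answer is positive. We know of no earlier necessary and sufficient condition.

The second concerns sums of nonintegrable random variables. Simons \cite{Simons} showed that $E[X+Y]$, when it exists, is determined by the laws of $X$ and $Y$. The analogue for three summands is false; see Chen and Shepp \cite{CS} and Puccetti, Rigo, Wang and Wang \cite{PRWW}. Our first example, Theorem \ref{thm:example}, applies this known phenomenon to measurement noise. Its proof uses expectations of the actions, which a slowly growing loss does not control.

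For the general result we use instead the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR}, with bounded errors as in \cite{EKR,Hyers}, along an infinite sequence of scales. The algebraic step is a quantitative form of a familiar fact: compatibility with three pairwise complementary congruences forces an operation to be affine (cf.\ \cite{Gumm}). Coalitions correspond to rank-one operators that leave a lattice of subspaces invariant (cf.\ \cite{Longstaff}). We prove what we need of these ideas.

\section{Sequential Teams with Tracking Costs}\label{sec:model}

We work in Witsenhausen's intrinsic model \cite{wit75}. DM $i\in\{1,\dots,N\}$ acts once, choosing $u^i\in\U^i=\R^{n_i}$ with $n_i\ge1$. Let $\U=\bigoplus_i\U^i$, and let $B:\U\to\R^d$ be the linear map $Bu=\sum_iB_iu^i$. For $u\in\U$, the vector $u^{[j]}\in\U$ keeps the component $u^j$ and has all other components zero.

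A \emph{precedence order} is a transitive relation $\prec$ such that $i\prec j$ implies $i<j$. If $i\prec j$, we call $i$ a \emph{predecessor} of $j$, and $u^i$ is permitted to affect the measurement of DM $j$. The empty order describes static teams. The usual order $<$ allows every sequential team.

\begin{definition}\label{def:team}
Fix a loss $\ell$. A \emph{team of type $(B,\prec)$} has the cost \eqref{eq:cost} and is specified by:
\begin{itemize}
\item a standard Borel probability space $(\Omega,P)$ and a Borel target $\xi:\Omega\to\R^d$ with $E[\ell(|\xi|)]<\infty$;
\item for each $j$, a channel $p^j(dy^j\mid\omega,(u^i)_{i\prec j})$ into a Euclidean space, weakly continuous in the actions for every $\omega$. It is the conditional law of the measurement $y^j$ given $\omega$ and the whole past.
\end{itemize}
\end{definition}

A policy sets $u^i=\gamma^i(y^i,\nu^i)$, where $\gamma^i$ is Borel and the $\nu^i$ are independent uniform variables used for private randomization. It is \emph{bounded} if all the $\gamma^i$ are bounded functions. We write $J(\gamma)$ for the expected cost and $J^*$ for its infimum. The zero policy shows that $J^*<\infty$. By conditioning on $\nu=(\nu^1,\dots,\nu^N)$, deterministic policies give the same infimum.

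Every stochastic kernel between standard Borel spaces can be realized as a Borel function of its input and an independent uniform variable \cite[Lemma 1.2]{GS}. We realize the channels in this way, so that all policies run on one probability space.

\subsection{Static reduction after a garbling}

A \emph{garbling} $\tau$ passes each $y^i$ through a stochastic kernel $\tau^i(dz^i\mid y^i)$ into a standard Borel space, independently for different DMs. DM $i$ then sees only $z^i$. Let $J^*(\tau)$ be the resulting optimal cost. Each DM can simulate its own garbling, so a policy of the garbled team is a randomized policy of the original one. Hence, as in \cite[Lemma 3.1]{HY},
\begin{equation}\label{eq:garble}
J^*(\tau)\ge J^*.
\end{equation}

We call $\tau$ \emph{reducing} if the garbled team satisfies the domination condition for a static reduction \cite{wit88}, \cite[(2.5)]{HY}. That is, there are probability measures $Q^i$ such that, under every policy,
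\begin{equation}\label{eq:dom}
P(z^i\in\cdot\mid\xi,z^1,u^1,\dots,z^{i-1},u^{i-1})\ll Q^i\quad\text{almost surely},\qquad i=1,\dots,N.
\end{equation}
Additive noise $z^i=y^i+q^i$ is reducing if each $q^i$ has a density. Every garbling with countable range is also reducing. These two kinds satisfy \eqref{eq:dom} even with $\omega$ in place of $\xi$. Our positive results use only these kinds, so all results below also hold with that stronger convention.

\begin{definition}
Let $\tau_m$ be additive $\mathcal N(0,I/m)$ noise on every measurement. A team is \emph{noise stable} if $J^*(\tau_m)\to J^*$ as $m\to\infty$. It is \emph{nearly static reducible} if the infimum of $J^*(\tau)$ over all reducing garblings equals $J^*$.
\end{definition}

The first property implies the second. For unbounded costs they turn out to be different.

\begin{remark}\label{rem:cont}
Some continuity of the channels is needed for noise stability. Let $\zeta$ be uniform on $[0,1]$ and let $\xi$ be an independent fair sign. Take $y^1=\zeta$, $y^2=\xi1_{\{u^1=\zeta\}}$ and the cost $(u^2-\xi)^2$. Then $J^*=0$. Under $\tau_m$ we have $u^1\ne\zeta$ almost surely, so $J^*(\tau_m)=1$. This remains true for actions in $[-1,1]$, where the cost is bounded. Thus the convergence asserted for arbitrary channels in the proof of \cite[Theorem 3.5]{HY} needs a further hypothesis, and we compare our results with \cite[Theorem 3.4]{HY}.
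\end{remark}

\subsection{Coalitions and the core}

Let $K=\ker B$. A \emph{splitting} consists of nonzero vectors $k_1,\dots,k_r\in K$, with supports $S_\alpha=\{i:k_\alpha^i\ne0\}$, and subspaces $V^i\subset\U^i$ such that
\begin{equation}\label{eq:split}
\U^i=V^i\oplus\bigoplus_{\alpha:\,i\in S_\alpha}\R k_\alpha^i\quad\text{for all }i,
\qquad
K=K^\circ\oplus\bigoplus_{\alpha=1}^r\R k_\alpha ,
\end{equation}
where $V=\bigoplus_iV^i$ and $K^\circ=K\cap V$. There is always a splitting with $r=0$. \emph{We fix a splitting with $r$ as large as possible.}

The sets $S_\alpha$ are the \emph{coalitions}, and $K^\circ$ is the \emph{core}. DM $j$ is a \emph{core DM} if $v^j\neq0$ for some $v\in K^\circ$. Each action has unique coordinates
\begin{equation}\label{eq:coord}
u^i=v^i+\sum_{\alpha:\,i\in S_\alpha}a^i_\alpha k_\alpha^i,\qquad v^i\in V^i,\quad a^i_\alpha\in\R.
\end{equation}
In these coordinates, $Bu=0$ if and only if $v\in K^\circ$ and, for each $\alpha$, the numbers $a^i_\alpha$, $i\in S_\alpha$, are equal.

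The \emph{coalition graph} $G$ has vertices $1,\dots,r$. It has an edge $\alpha\to\beta$ if $i\prec j$ for some $i\in S_\alpha$ and $j\in S_\beta$. Loops are allowed and count as cycles.

\section{Which Unbounded Costs Are Nearly Static Reducible}

\subsection{Assumptions and supporting results}

We use two assumptions on the loss. The negative results need only the first.
\begin{itemize}
\item[(L1)] $\ell:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, and $\ell(0)=0$.
\item[(L2)] $\ell$ is doubling: $\ell(2t)\le D(1+\ell(t))$ for some $D$ and all $t\ge0$.
\end{itemize}

The first lemma is the only consequence of \eqref{eq:dom} that we need. It says that after a reducing garbling, no DM can copy a continuously distributed function of the target exactly.

\begin{lemma}\label{lem:copy}
Consider any policy after a reducing garbling. Let $X$ be a Borel function of $\xi$ and let $A$ be a Borel function of $u^i$, with values in the same Euclidean space. Then, almost surely, either $A\ne X$ or $X$ equals an atom of its own law.
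\end{lemma}

\begin{proof}
By \eqref{eq:dom}, the joint law of $\xi$, $z^i$ and the private randomization of DM $i$ is absolutely continuous with respect to $\mathrm{Law}(\xi)\times Q^i\times\mathrm{Leb}$. Under this product measure $A$ and $X$ are independent. So the event that $A=X$ and $X$ is not an atom is null, by Fubini's theorem.
\end{proof}

The second lemma shows that a core DM can keep its action cancelled only by responding almost additively. A \emph{product map} is a map $g:\U\to\U$ of the form $g(x)=(g^1(x^1),\dots,g^N(x^N))$. We will often use the following fact: on a finite-dimensional space, a seminorm that vanishes on the null space of another seminorm is bounded by a multiple of it.

\begin{lemma}\label{lem:rigid}
Let $j$ be a core DM. There are $k\in K^\circ$, a linear functional $\lambda$ on $\U^j$ with $\lambda(k^j)=1$, a constant $C>0$ and linear maps $L_1,\dots,L_M:\R^2\to K$ with the following properties.
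\begin{itemize}
\item[(a)] $|\lambda(w)|\le C|B_jw|$ for all $w\in\U^j$.
\item[(b)] For every product map $g$, the function $\phi(s)=\lambda\big(g^j(sk^j)-g^j(0)\big)$ satisfies
\[
|\phi(s+t)-\phi(s)-\phi(t)|\le C\max_{p\le M}|Bg(L_p(s,t))|\qquad\text{for all }s,t\in\R.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $K_i=\{v\in K^\circ:v^i=0\}$. Let $\mathcal L$ be the smallest family of subspaces that contains $K^\circ,K_1,\dots,K_N$ and is closed under sums and intersections.

\textbf{Step 1.} Maximality of $r$ has the following consequence.
\begin{itemize}
\item[$(*)$] If $k\in K^\circ$ and $\mu$ is a linear functional on $K^\circ$ with $\mu(k)=1$, then some $i$ satisfies both $k\notin K_i$ and $K_i\not\subset\ker\mu$.
\end{itemize}
Suppose otherwise. For each $i$ with $k^i\neq0$, the functional $\mu$ vanishes on $K_i$. Hence $\mu(v)=\mu^i(v^i)$ on $K^\circ$ for some functional $\mu^i$ on $V^i$, and $\mu^i(k^i)=1$. Replace these $V^i$ by $\ker\mu^i$ and put $k_{r+1}=k$. The new core is $\ker\mu$, and \eqref{eq:split} holds with $r+1$ vectors. This is a contradiction.

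In particular, no nonzero $k\in K^\circ$ is supported on a single DM $i$. For such a $k$, the functional $\mu(v)=\langle v^i,k^i\rangle/|k^i|^2$ would violate $(*)$.

\textbf{Step 2.} Since $j$ is a core DM, $K_j\ne K^\circ$. Choose $H\in\mathcal L$ of largest dimension with $K_j\subset H\ne K^\circ$. Choose $X\in\mathcal L$ of smallest dimension with $X\not\subset H$. Take $k\in X\setminus H$ and a functional $\mu$ on $K^\circ$ that vanishes on $H$ and has $\mu(k)=1$.

Let $Y=K_i$, with $i$ given by $(*)$. Then $Y\not\subset H$, and $X\cap Y$ is a proper subspace of $X$. By the choice of $H$ and $X$,
\begin{equation}\label{eq:XY}
Y+H=K^\circ,\qquad X\cap Y\subset H.
\end{equation}
In particular there is $k'\in Y$ with $k-k'\in H$.

As $\mu$ vanishes on $K_j$, we have $\mu(v)=\lambda(v^j)$ on $K^\circ$ for a functional $\lambda$ on $V^j$. Extend $\lambda$ to $\U^j$ by setting $\lambda(k_\alpha^j)=0$ for all $\alpha$. Suppose that $B_jw=0$, and view $w$ as a vector of $K$ supported on $j$. Its $V$-component lies in $K^\circ$ and is supported on $j$, so it is zero by Step 1. Thus $\lambda(w)=0$, which proves (a).

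\textbf{Step 3.} Let $\Pi:\U\to V$ be the map $u\mapsto v$ in \eqref{eq:coord}, and let $\Theta$ be the orthogonal projection of $V$ onto $K^\circ$. For a product map $g$, define $F:K^\circ\to K^\circ$ by $F(x)=\Theta\Pi g(x)$. Since $\Theta\Pi-\Pi$ vanishes on $K$,
\begin{equation}\label{eq:Fg}
|F(x)-\Pi g(x)|\le C|Bg(x)|.
\end{equation}
Constants in this proof may change from line to line, but they never depend on $g$.

Call a subspace $W\subset K^\circ$ \emph{testable} if there are a constant $C$ and finitely many linear maps $T_p:K^\circ\times W\to K^\circ$ such that
\[
\dist\big(F(x+h)-F(x),W\big)\le C\max_p|Bg(T_p(x,h))|
\]
for all product maps $g$, all $x\in K^\circ$ and all $h\in W$. We show that every member of $\mathcal L$ is testable.

This is trivial for $K^\circ$. If $h\in K_i$, then $\Pi g(x+h)$ and $\Pi g(x)$ have the same $i$th component. Also $\dist(v,K_i)\le C|v^i|$ on $K^\circ$. So $K_i$ is testable by \eqref{eq:Fg}.

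Now let $W$ and $W'$ be testable. Their intersection is testable because
\begin{equation}\label{eq:cap}
\dist(v,W\cap W')\le C\big(\dist(v,W)+\dist(v,W')\big).
\end{equation}
For their sum, write $h=h_1+h_2$ with $h_1\in W$ and $h_2\in W'$ depending linearly on $h$. Then add the bounds for $F(x+h_1)-F(x)$ and $F(x+h)-F(x+h_1)$.

\textbf{Step 4.} Say that a vector depending on $(g,s,t)$ is \emph{near} $W$ if its distance to $W$ has a bound of the form on the right of (b). Consider
\[
\Delta=F(sk+tk')-F(sk)-F(tk')+F(0).
\]
This is a difference of two increments of $F$ along $sk\in X$. It is also a difference of two increments along $tk'\in Y$. By Step 3 it is near both $X$ and $Y$. By \eqref{eq:cap} and \eqref{eq:XY} it is near $H$.

The vectors $F(sk+tk)-F(sk+tk')$ and $F(tk)-F(tk')$ are near $H$ as well, since $k-k'\in H$. Therefore
\[
F((s+t)k)-F(sk)-F(tk)+F(0)
\]
is near $H$. Apply $\mu$, which vanishes on $H$. By \eqref{eq:Fg}, we have $|\mu(F(x))-\lambda(g^j(x^j))|\le C|Bg(x)|$ at each of the four points. This gives (b).
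\end{proof}

The third lemma transfers the slope of an almost additive function from one scale to the next. What matters is that the error does not depend on the ratio of the scales. For $0<h\le R$, let $\pi_{h,R}$ be the mixture, with equal weights, of the uniform distributions on
\[
[0,2R]^2,\qquad[0,R]\times\{h\},\qquad[0,R]\times\{R\}.
\]

\begin{lemma}\label{lem:slope}
Let $R/h$ be a positive integer and let $\phi:\R\to\R$ be Borel. Put $D\phi(s,t)=\phi(s+t)-\phi(s)-\phi(t)$. If $\pi_{h,R}(|D\phi|>\rho)\le1/100$, then
\[
\Big|\frac{\phi(R)}R-\frac{\phi(h)}h\Big|\le\frac{9\rho}h .
\]
\end{lemma}

\begin{proof}
The part of $[0,2R]^2$ where $|D\phi|>\rho$ has area at most $0.12R^2$. For $t\in[0,R]$, put $I_t=[0,2R-t]$ and $\Delta_t(a)=\phi(a+t)-\phi(a)$. Then
\[
\Delta_t(a)-\Delta_t(b)=D\phi(a,b+t)-D\phi(a+t,b).
\]
So the set of $(a,b)\in I_t^2$ with $|\Delta_t(a)-\Delta_t(b)|>2\rho$ has area at most $0.24R^2$. The interval $I_t$ has length at least $R$. By Fubini's theorem, some $b$ gives a number $\bar\phi(t)=\Delta_t(b)$ with
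\begin{equation}\label{eq:major}
\mathrm{Leb}\{a\in I_t:|\Delta_t(a)-\bar\phi(t)|>2\rho\}\le0.24R.
\end{equation}

Let $t,t'\ge0$ with $t+t'\le R$. For $a\in[0,R]$ we have $\Delta_{t+t'}(a)=\Delta_t(a)+\Delta_{t'}(a+t)$, and \eqref{eq:major} applies to all three terms. The exceptional values of $a$ have total measure at most $0.72R$. Hence
\[
|\bar\phi(t+t')-\bar\phi(t)-\bar\phi(t')|\le6\rho.
\]
With $n=R/h$, induction gives $|\bar\phi(R)-n\bar\phi(h)|\le6\rho(n-1)$.

For $t\in\{h,R\}$, we have $|\Delta_t(a)-\phi(t)|=|D\phi(a,t)|\le\rho$ for all $a\in[0,R]$ outside a set of measure at most $0.03R$. By \eqref{eq:major}, $|\bar\phi(t)-\phi(t)|\le3\rho$. Altogether,
\[
|\phi(R)-n\phi(h)|\le6\rho(n-1)+3\rho+3\rho n\le9\rho n.
\]
Divide by $R=nh$.
\end{proof}

\subsection{A static quadratic team with three agents}

We first give an explicit case, in which noise destroys the whole value of the measurements. Let $\xi$ be a fair sign, let $\vartheta_1,\vartheta_2$ be uniform on $\R/2\pi\mathbb Z$, and let these three variables be independent. Put $\vartheta_3=-\vartheta_1-\vartheta_2$. For $\{i,j,l\}=\{1,2,3\}$, DM $i$ observes
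\begin{equation}\label{eq:example}
y^i=\big(\xi\cos\vartheta_j\cos\vartheta_l,\ \sin\vartheta_j\sin\vartheta_l\big).
\end{equation}

\begin{theorem}\label{thm:example}
The static team with measurements \eqref{eq:example}, real actions and cost $(u^1+u^2+u^3-\xi)^2$ has $J^*=0$, and $J^*(\tau_m)=1$ for every $m$.
\end{theorem}

\begin{proof}
Expand $\sin(\vartheta_1+\vartheta_2+\vartheta_3)=0$ and divide by the product of the three sines. Almost surely,
\[
\cot\vartheta_2\cot\vartheta_3+\cot\vartheta_1\cot\vartheta_3+\cot\vartheta_1\cot\vartheta_2=1.
\]
So the cost is zero if each DM plays the ratio of its two coordinates.

The angles $\vartheta_j,\vartheta_l$ are independent and uniform. The substitution $\vartheta_j\mapsto\pi-\vartheta_j$ changes the sign of the first coordinate of $y^i$ and fixes the second. Hence each $y^i$ is independent of $\xi$.

Now take a policy of finite cost under $\tau_m$. Given $\omega=(\xi,\vartheta_1,\vartheta_2)$, the three actions are independent, and for almost every $\omega$ their sum is square integrable. By Fubini's theorem, each action is then conditionally square integrable. Fix one such $\omega$, and let $y_*$ be the corresponding value of $y^i$.

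Write $E_y$ for expectation over the noise and randomization of DM $i$ when $y^i=y$. The likelihood ratio of $\mathcal N(y,I/m)$ to $\mathcal N(y_*,I/m)$ has second moment $e^{m|y-y_*|^2}$ under the latter law. All values of $y^i$ lie in the unit disk, so the Cauchy--Schwarz inequality gives
\[
E_y|u^i|\le e^{2m}\big(E_{y_*}|u^i|^2\big)^{1/2}<\infty
\]
uniformly in $y$. Thus $u^i$ is integrable and independent of $\xi$, and $E[\xi u^i]=0$. The expected cost is therefore $1+E[(u^1+u^2+u^3)^2]\ge1$. The zero policy attains $1$.
\end{proof}

\subsection{The exact criteria}

We now state the main result.

\begin{theorem}\label{thm:main}
Assume (L1) and (L2), and fix $B$ and $\prec$.
\begin{itemize}
\item[(i)] Every team of type $(B,\prec)$ is noise stable if and only if
\[
K^\circ=\{0\}\quad\text{and}\quad G\text{ is acyclic}.
\]
This condition is also necessary and sufficient for bounded policies to approach $J^*$ in every team of this type.
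\item[(ii)] Every team of type $(B,\prec)$ is nearly static reducible if and only if
\[
\text{no core DM has a predecessor}\quad\text{and}\quad G\text{ is acyclic}.
\]
\end{itemize}
Necessity holds under (L1) alone, in the following form. If the condition in (i) or (ii) fails, there is a team of type $(B,\prec)$ with a policy of cost zero, a bounded target, bounded measurements, and channels that are Lipschitz in the actions in total variation, such that:
\begin{itemize}
\item in case (i), $J^*(\tau)\ge1$ for every additive noise $\tau$ with densities, and every bounded policy costs at least $1$;
\item in case (ii), $J^*(\tau)\ge1$ for every reducing garbling $\tau$.
\end{itemize}
\end{theorem}

It follows that the two conditions do not depend on which maximal splitting was chosen.

\medskip
\noindent{\bf Proof program.} Proposition \ref{prop:pos} proves sufficiency by truncating the coalitions one at a time, starting downstream. Proposition \ref{prop:core} treats a nonzero core. There Lemmas \ref{lem:rigid} and \ref{lem:slope} force the action of a core DM to diverge along a convergent sequence of measurements. Proposition \ref{prop:cycle} treats a cycle. There each coalition needs a smaller error probability upstream than its own, which cannot hold all the way around the cycle.

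\begin{proposition}\label{prop:pos}
Assume (L1) and (L2). Suppose that $G$ is acyclic and that no core DM has a predecessor. Then every team of type $(B,\prec)$ is nearly static reducible. If also $K^\circ=\{0\}$, then bounded policies approach $J^*$, and the optimal cost converges to $J^*$ along any sequence of additive noises that tend to zero in probability.
\end{proposition}

\begin{proof}
Call a nonnegative random variable $Z$ \emph{moderate} if $E[\ell(Z)]<\infty$. Constants and $|\xi|$ are moderate. By (L2), so are sums and positive multiples of moderate variables.

In the coordinates \eqref{eq:coord}, let $v^\circ$ be $v$ with the components of the non-core DMs set to zero. The seminorm
\begin{equation}\label{eq:semi}
\|u\|_K=\dist(v^\circ,K^\circ)+\sum_{i\text{ non-core}}|v^i|+\sum_{\alpha=1}^r\max_{i,j\in S_\alpha}|a^i_\alpha-a^j_\alpha|
\end{equation}
has null space $K$, so it is equivalent to $|Bu|$. Thus a policy has finite cost exactly when $\|u\|_K$ is moderate. We start from any deterministic policy of finite cost, and modify it with arbitrarily small changes in cost.

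\textbf{Step 1.} We call $(a^i_\alpha)_{i\in S_\alpha}$ a \emph{block} with owner set $S_\alpha$. For each non-core DM $i$, we also call $v^i$ a block, with owner set $\{i\}$. Extend $G$ to all blocks by the same rule for edges. A block with one owner has no loop, and by transitivity it can be bypassed in any cycle. So the extended graph is still acyclic.

Call a block bounded if the corresponding components of the policy are bounded functions. If some block is unbounded, then by acyclicity there is an unbounded block $\beta$ whose out-neighbors are all bounded. Truncate $\beta$ at level $R$, by projecting each $a^i_\beta$ onto $[-R,R]$, or $v^i$ onto the ball of radius $R$ in $V^i$. Let $u_R$ be the new vector of actions.

Let $\mathcal D$ be the set of DMs that have an owner of $\beta$ as a predecessor. By transitivity and induction, the DMs outside $\mathcal D$ receive the same measurements as before. These include the core DMs. They also include the owners of $\beta$, because there are no loops.

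Now compare the terms of \eqref{eq:semi} for $u_R$ and $u$. The term of $\beta$ does not increase. A block with an owner in $\mathcal D$ is an out-neighbor of $\beta$, so its term is bounded by a constant. All other terms, including the first, are unchanged. Hence
\[
\|u_R\|_K\le\|u\|_K+C,
\]
with $C$ independent of $R$. On each sample path, $u_R=u$ for large $R$. By dominated convergence the cost converges to the original cost. After finitely many such truncations, all blocks are bounded.

\textbf{Step 2.} Each non-core DM now has a bounded policy. By the theorems of Lusin \cite[Theorem 7.5.2]{Dudley} and Tietze, we can replace it by a continuous function with the same bound, changing it only on a set of probability at most $\delta$ under the current law of $y^i$. The new and old trajectories agree with probability at least $1-N\delta$.

The variable $Z=1+|\xi|+\dist(v^\circ,K^\circ)$ is moderate. It is not affected by this replacement, since core DMs have no predecessors. Both costs are at most $\ell(CZ)$, with $C$ independent of $\delta$. So the change in expected cost tends to zero with $\delta$. Fix the resulting policy $\gamma$.

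\textbf{Step 3.} Consider the garbling and the policy given by
\[
u^i=z^i=\lfloor m\gamma^i(y^i)\rfloor/m,
\]
with coordinatewise rounding. This garbling has countable range, so it is reducing. If $K^\circ=\{0\}$, then all the $\gamma^i$ are bounded and continuous, and we consider also $u^i=\gamma^i(y^i+q^i_m)$ with $q^i_m\to0$ in probability. We show that in both cases the expected cost tends to $J(\gamma)$, by the weak convergence argument of \cite[Theorem 3.4]{HY}.

Fix $\omega$. Let $\kappa^i_m(\cdot\mid a)$ be the law of the perturbed action $u^i$ when the earlier actions equal $a$, and let $\kappa^i$ be the corresponding kernel for $\gamma$. If $a_m\to a$, then $\kappa^i_m(\cdot\mid a_m)\to\kappa^i(\cdot\mid a)$ weakly. For a non-core DM, this follows from weak continuity of $p^i$, continuity of $\gamma^i$ and Slutsky's theorem. For a core DM, the law of $y^i$ does not depend on $a$, and rounding moves the action by $O(1/m)$.

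We now use the generalized dominated convergence theorem \cite[Theorem 3.5]{Serfozo}. It gives $\int f_m\,d\mu_m\to\int f\,d\mu$ if the probability measures $\mu_m$ converge weakly to $\mu$, the Borel functions $f_m$ are uniformly bounded, and $f_m(a_m)\to f(a)$ whenever $a_m\to a$. By induction on $i$, the conditional law of $(u^1,\dots,u^i)$ given $\omega$ converges weakly to its law under $\gamma$.

Thus the costs converge in distribution. They are all bounded by $\ell(CZ)$ for a suitable $C$, where $Z$ is the variable of Step 2. So their expectations converge. Together with \eqref{eq:garble}, this proves the proposition.
\end{proof}

In the two constructions below, $\psi(w)=w/(1+|w|)$. This map is a homeomorphism of a Euclidean space onto its open unit ball.

\begin{proposition}\label{prop:core}
Assume (L1), and let $j$ be a core DM.
\begin{itemize}
\item[(a)] There is a static team with a policy of cost zero in which every bounded policy costs at least $1$, and $J^*(\tau)\ge1$ for every garbling in which $\tau^j$ is additive noise with a density.
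\item[(b)] If $j$ has a predecessor, there is a team of type $(B,\prec)$ with a policy of cost zero in which $J^*(\tau)\ge1$ for every reducing garbling.
\end{itemize}
In both teams the target and the measurements are bounded, and the channels are Lipschitz in the actions in total variation.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Take $k,\lambda,C,L_1,\dots,L_M$ from Lemma \ref{lem:rigid}. For $n\ge0$, choose $\rho_n$ with
\[
\ell(\rho_n)\ge100M\,2^{n+2}.
\]
Then $\rho_n\to\infty$. Choose positive integers $R_0,R_1,\dots$, each dividing the next, such that
\begin{equation}\label{eq:scales}
R_0\ge8C\rho_0,\qquad R_{n-1}\ge9C\rho_n2^{n+2}\quad(n\ge1).
\end{equation}
By Lemma \ref{lem:rigid}(a), $B\ne0$. So we can choose $e\in\U$ with $Be\ne0$ and $e^i\ne0$ for every $i$.

The state $\omega$ consists of a \emph{level} and a point $x\in\U$, drawn as follows.
\begin{itemize}
\item Level $*$ has probability $1/2$. Here $x=\zeta e$, with $\zeta$ uniform on $[0,1]$.
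\item Level $0$ has probability $1/4$. Here $x$ is $0$ or $R_0k^{[j]}$, with equal probabilities.
\item Level $n\ge1$ has probability $2^{-n-2}$. Here $x=L_p(s,t)$, where $p$ is uniform on $\{1,\dots,M\}$ and, independently, $(s,t)\sim\pi_{R_{n-1},R_n}$.
\end{itemize}
Put $\xi=Bx$ and $y^i=\psi(x^i)$. The target is bounded, since it vanishes on the levels $n\ge1$. The policy $u^i=\psi^{-1}(y^i)$ has cost zero.

\textbf{Step 2.} Let $\gamma$ be any randomized policy with $J(\gamma)<1$, and put
\[
U_n=\gamma^j\big(\psi(R_nk^j),\nu^j\big).
\]
These variables depend only on $\nu^j$. We claim that the event
\begin{equation}\label{eq:blow}
\mathcal E=\Big\{\liminf_{n\to\infty}\frac{|B_jU_n|}{R_n}\ge\frac1{2C}\Big\}
\end{equation}
has positive probability. The proof uses only the levels $n\ge0$.

The conditional expected cost given $\nu$ is less than $1$ on a set of positive probability. Fix $\nu$ in this set, and define the product map $g$ by $g^i(w)=\gamma^i(\psi(w),\nu^i)-w$. The cost at $x$ is $\ell(|Bg(x)|)$. By Markov's inequality,
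\begin{equation}\label{eq:markov}
P\big(|Bg(x)|>\rho_n\mid\text{level }n\big)\le\frac1{100M}\qquad(n\ge0).
\end{equation}

Let $\phi$ be as in Lemma \ref{lem:rigid}(b). By \eqref{eq:markov}, both points of level $0$ satisfy $|Bg(x)|\le\rho_0$. They differ only in component $j$, so $|B_j(g^j(R_0k^j)-g^j(0))|\le2\rho_0$. Lemma \ref{lem:rigid}(a) gives
\[
|\phi(R_0)|\le2C\rho_0\le R_0/4.
\]

For $n\ge1$, use \eqref{eq:markov}, a union bound over $p$, and Lemma \ref{lem:rigid}(b). They give $\pi_{R_{n-1},R_n}(|D\phi|>C\rho_n)\le1/100$. By Lemma \ref{lem:slope} and \eqref{eq:scales},
\[
\Big|\frac{\phi(R_n)}{R_n}-\frac{\phi(R_{n-1})}{R_{n-1}}\Big|\le\frac{9C\rho_n}{R_{n-1}}\le2^{-n-2}.
\]
Summing, we get $|\phi(R_n)|\le R_n/2$ for all $n$.

On the other hand, $\phi(R_n)=\lambda(U_n)-R_n-\lambda(g^j(0))$. Hence
\[
C|B_jU_n|\ge\lambda(U_n)\ge R_n/2+\lambda(g^j(0)).
\]
Since $R_n\to\infty$, the claim follows.

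\textbf{Step 3.} We prove (a). On $\mathcal E$ we have $|U_n|\to\infty$, so $\gamma$ is not bounded. Moreover, Fatou's lemma gives $\liminf_nP(|U_n|>T)\ge P(\mathcal E)>0$ for every $T$. So the laws of the $U_n$ are not tight.

Suppose that $\gamma^j$ is obtained by applying a policy to $y^j+q^j$, where $q^j$ has a density. The points $\psi(R_nk^j)$ converge to $k^j/|k^j|$. Translation is continuous in $L^1$, so the laws of $\psi(R_nk^j)+q^j$ converge in total variation. Then so do the laws of $U_n$, and they are tight. This contradiction proves (a).

\textbf{Step 4.} For (b), let $i\prec j$. We change the channel of DM $j$ on level $*$ only. There we put $\theta=\min(1,|u^i-x^i|)$ and draw $y^j$ from
\[
(1-\theta)\,\delta_{\psi(x^j)}+\theta\sum_{n\ge1}2^{-n}\delta_{\psi(R_nk^j)}.
\]
We say that the channel is \emph{jammed} when the second part of the mixture is used. The channel is Lipschitz in $u^i$ in total variation. The policy of Step 1 never causes jamming, so it still has cost zero.

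Suppose that a policy after a reducing garbling costs less than $1$. Step 2 still applies, so $P(\mathcal E)>0$.

Let $X=\langle\xi,Be\rangle e^i/|Be|^2$. On level $*$ this equals $x^i=\zeta e^i$, which almost surely avoids the countably many atoms of the law of $X$. By Lemma \ref{lem:copy}, $\theta>0$ almost surely on level $*$. So jamming has positive probability.

Let $W=\sum_{l\ne j}B_lu^l-\xi$. No channel depends on $u^j$. Hence, given jamming, the variables $W$, $\nu^j$ and the drawn index $n$ are independent, and $\nu^j$ keeps its law. The conditional expected cost given jamming is therefore the conditional expectation of
\[
\sum_{n\ge1}2^{-n}\ell\big(|B_jU_n+W|\big).
\]
By \eqref{eq:scales}, $R_n/\rho_{n+1}\to\infty$. So on $\mathcal E$ we have $|B_jU_n+W|\ge\rho_{n+1}$ for all large $n$, and the series diverges. The expected cost is infinite, a contradiction.
\end{proof}

\begin{proposition}\label{prop:cycle}
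Assume (L1), and suppose that $G$ has a cycle. There is a team of type $(B,\prec)$ with a policy of cost zero in which every bounded policy costs at least $1$, and $J^*(\tau)\ge1$ for every reducing garbling. Its target and measurements are bounded, and its channels are Lipschitz in the actions in total variation.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Relabel the coalitions so that $1\to2\to\dots\to n\to1$ is a shortest cycle, and read indices modulo $n$. Choose $i_t,j_t\in S_t$ with $i_{t-1}\prec j_t$.

The DM $j_t$ lies in no $S_s$ with $s\in\{1,\dots,n\}\setminus\{t\}$. Otherwise the edge $t-1\to s$ would give a shorter cycle. Also $i_t\ne j_t$. This is clear for $n=1$. For $n\ge2$, equality would give $i_{t-1}\prec j_{t+1}$, and again a shorter cycle. Thus the $j_t$ are distinct from each other and from all the $i_s$.

In the coordinates \eqref{eq:coord}, the functional $d_t(u)=a_t^{j_t}-a_t^{i_t}$ vanishes on $K$. So it is a linear function of $Bu$, and $|d_t(u)|\le C|Bu|$ for some $C>0$ and all $t$. Put $\ell_1(s)=\ell(s/C)$.

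Choose $L\ge1$ with $\ell_1(L)\ge32$. For each integer $p\ge4$, choose $\rho_p$ with $\ell_1(\rho_p)\ge4^{p+1}$, and put $T_p=2\rho_p+L+2$. Let $X$ be a symmetric random variable such that $|X|$ is drawn uniformly from $[T_p+1,T_p+2]$ with probability $2^{3-p}$, for $p\ge4$. Then $X$ is unbounded and has no atoms. By symmetry,
\begin{equation}\label{eq:spread}
P(|X-a|>T_p)\ge4\cdot2^{-p}\qquad\text{for all }a\in\R\text{ and }p\ge4.
\end{equation}

\textbf{Step 2.} The state consists of independent copies $X_1,\dots,X_n$ of $X$ and independent fair signs $\epsilon_1,\dots,\epsilon_n$. Define
\[
Z_t=L\epsilon_t+\psi(X_t),\qquad W_t=X_t+Z_t,\qquad
x=\sum_{t=1}^n\big(X_tk_t+Z_tk_t^{[j_t]}\big),\qquad\xi=Bx.
\]
The target is bounded, because $Bk_t=0$. We have $d_t(x)=Z_t$, so $Z_t$ is a function of $\xi$. The sign of $Z_t$ is $\epsilon_t$, so $X_t$ is also a function of $\xi$.

Each DM $i$ other than $j_1,\dots,j_n$ observes $\psi(x^i)$, which depends only on $X_1,\dots,X_n$. Write $A_t=a_t^{i_t}$ for the coordinate played by DM $i_t$, and put
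\[
\theta_t=\min(1,|A_t-X_t|).
\]
With probability $1-\theta_{t-1}$, DM $j_t$ observes $\psi(W_t)$. Otherwise its channel is jammed, and it observes $\psi(W_t')$, where $W_t'$ is an independent copy of $W_t$. These channels respect $\prec$ and are Lipschitz in the actions in total variation.

By Step 1, $x^{j_t}=W_tk_t^{j_t}$. So the DMs can play $u=x$. This causes no jamming and has cost zero.

\textbf{Step 3.} Consider a policy that is bounded, or that acts after a reducing garbling. Then $E[\theta_t]>0$ for every $t$. In the first case this holds because $X_t$ is unbounded, and in the second it follows from Lemma \ref{lem:copy}. Suppose that the expected cost $J$ is less than $1$.

Choose $t$ so that $\eta=E[\theta_{t-1}]$ is the largest of the numbers $E[\theta_s]$. Let $\mathcal J$ be the event that the channel of DM $j_t$ is jammed, so that $P(\mathcal J)=\eta>0$. Let $\hat A$ and $A'$ be the coordinates $a_t^{j_t}$ that this DM would play on the inputs $\psi(W_t)$ and $\psi(W_t')$. They have the same law, and $A'$ is independent of $(1_{\mathcal J},\omega,A_t)$. The cost is at least $\ell_1(|d_t(u)-d_t(x)|)$, so
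\begin{equation}\label{eq:lower}
J\ge E\big[\ell_1(|A'-A_t-Z_t|);\mathcal J\big]+E\big[\ell_1(|\hat A-A_t-Z_t|);\mathcal J^c\big].
\end{equation}

First let $\eta>1/16$. The sign $\epsilon_t$ is independent of $(1_{\mathcal J},A',A_t,X_t)$. So, given $\mathcal J$, we have $|A'-A_t-Z_t|\ge L$ with probability at least $1/2$. Then \eqref{eq:lower} gives $J\ge\eta\,\ell_1(L)/2>1$, a contradiction.

Otherwise $2^{-p-1}<\eta\le2^{-p}$ for some $p\ge4$. Each of the events
\[
\mathcal J,\qquad\{|A_t-X_t|>1\},\qquad\mathcal J^c\cap\{|\hat A-A_t-Z_t|>\rho_p\}
\]
has probability at most $2^{-p}$. For the second event this follows from $E[\theta_t]\le\eta$. For the third it follows from \eqref{eq:lower} and Markov's inequality.

Outside these three events, $|\hat A-X_t|\le\rho_p+L+2=T_p-\rho_p$. By \eqref{eq:spread},
\[
P(|A'-a|>\rho_p)=P(|\hat A-a|>\rho_p)\ge2^{-p}\qquad\text{for all }a\in\R.
\]
Using the independence of $A'$ in the first term of \eqref{eq:lower}, we get $J\ge\eta\,2^{-p}\ell_1(\rho_p)>2$. This is again a contradiction.
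\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:pos} gives sufficiency in both parts. If $G$ has a cycle, Proposition \ref{prop:cycle} gives the required team for both parts, since additive noise with densities is reducing. If $K^\circ\ne\{0\}$, Proposition \ref{prop:core}(a) gives the team for (i); a static team is of type $(B,\prec)$ for every $\prec$. If a core DM has a predecessor, Proposition \ref{prop:core}(b) gives the team for (ii).
\end{proof}

\subsection{Static, sequential and classical information structures}

The criteria become simple for the two extreme precedence orders.

\begin{corollary}\label{cor}
Assume (L1) and (L2), fix $B$, and consider teams as in Definition \ref{def:team}.
\begin{itemize}
\item[(a)] All static teams are nearly static reducible. They are all noise stable if and only if the subspaces $\{u\in\ker B:u^i=0\}$, $i=1,\dots,N$, generate a distributive lattice. This always holds for $N=2$. For scalar actions it holds exactly when $\ker B$ has a basis of vectors with disjoint supports.
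\item[(b)] For the order $<$, the following are equivalent: all teams are noise stable; all teams are nearly static reducible; $\ker B=\bigoplus_i\ker B_i$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For the empty order there are no predecessors, and $G$ has no edges. It remains to decide when $K^\circ=\{0\}$, that is, when some splitting has $r=\dim K$. By \eqref{eq:split}, this means that $K$ has a basis whose nonzero $i$th components are linearly independent for every $i$. For scalar actions, this says that the supports are disjoint.

In general it says that each subspace $\{u\in K:u^i=0\}$ is spanned by part of the basis. Finitely many subspaces of a finite-dimensional space have such a common basis if and only if they generate a distributive lattice \cite[Chapter 1, Proposition 7.1]{PP}. Two subspaces always have one.

(b) Suppose that $K=\bigoplus_i\ker B_i$. Bases of the $\ker B_i$ give a maximal splitting with zero core and one-element coalitions, and its graph is acyclic. So all teams are noise stable, and hence nearly static reducible.

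Conversely, suppose that the condition of Theorem \ref{thm:main}(ii) holds. By Step 1 of Lemma \ref{lem:rigid}, a nonzero core involves at least two DMs, and one of them precedes the other. So $K^\circ=\{0\}$. A coalition with two members would give a loop. So each $k_\alpha$ is supported on one DM, and $K=\bigoplus_i\ker B_i$.
\end{proof}

For example, the cost $(u^2-u^1-\xi)^2$ is noise stable under every static information structure. With $1\prec2$, it admits a team that is not nearly static reducible.

Longer cycles matter for intermediate orders. The cost $(u^1-u^4-\xi_1)^2+(u^2-u^3-\xi_2)^2$ has the coalitions $\{1,4\}$ and $\{2,3\}$. All its teams are noise stable if the only precedence is $1\prec3$, or if it is $2\prec4$. If both are allowed, near static reducibility can fail.

Finally, single-agent problems are not affected, whatever $B$ is.

\begin{proposition}\label{prop:classical}
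Assume (L1) and (L2). Consider a team as in Definition \ref{def:team} with perfect recall: for $i<j$, the pair $(y^i,u^i)$ is a fixed Borel function of $y^j$. Then the team is noise stable.
\end{proposition}

\begin{proof}
Follow a deterministic policy of finite cost until the first DM $\sigma$ whose prescribed action has norm greater than $R$. From then on, play the minimizer $(u^\sigma,\dots,u^N)$ of $|Bu|$ that has least norm, given $(u^1,\dots,u^{\sigma-1})$. By perfect recall, all remaining DMs can compute it. It is linear in the earlier actions, so the new policy can be taken to be bounded.

The new actions $u_R$ satisfy $|Bu_R|\le|Bu|$, and on each sample path $u_R=u$ for large $R$. By (L2) and dominated convergence, bounded policies approach $J^*$. Steps 2 and 3 of Proposition \ref{prop:pos} now apply, with $Z=1+|\xi|$ and every DM treated as non-core.
\end{proof}

\section{Discussion and Conclusion}

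For tracking costs with a doubling loss, we have found exactly how far the theorem of Hogeboom-Burr and Y\"uksel extends beyond bounded costs. Once the loss is unbounded, its rate of growth plays no part in the answer. Only $\ker B$ and the precedence order matter.

Quadratic teams with a positive definite action weight and weakly continuous channels are always noise stable. With a semidefinite weight, near static reducibility itself can fail. A small action penalty $\delta|u|^2$ restores stability, but it need not approximate the original problem. In the team of Theorem \ref{thm:example}, every policy with integrable actions costs at least $1$, so the penalized optimal cost is $1$ for every $\delta>0$.

Our criteria concern all teams of a given type. A particular team may be noise stable even though its type fails the criterion. None of our examples is linear and Gaussian, and we do not know whether a linear-quadratic-Gaussian team with a singular action weight can fail to be noise stable. The exact criteria for losses that are not doubling, such as exponential losses, also remain open. For these we have proved only that our conditions are necessary.

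\end{document}
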